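# Cluster Persistence in Personalized Federated Learning via Convex Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex clustering with uniform weights, points that have merged never separate as the penalty grows. We determine how much of this property survives when the squared distances are replaced by general convex user costs. The critical condition number at which a cluster holding a small fraction $\rho$ of the users can split is about $1+\rho$ on the line, but $1+(c_d+o(1))\rho^{3/2}$ in every dimension $d\ge2$. We find $c_d$ exactly; for example, $c_2=4\sqrt6/\pi$ and $c_3=3$. With no bound on the condition number or the dimension, quadratic costs can produce any sequence of nontrivial partitions. We also classify the losses that preserve the hierarchy when all users apply the same loss to different data points. On the line, these are the losses whose derivative is log-concave in absolute value on each side of the minimizer. In higher dimensions, the only smooth ones with positive definite Hessian are the quadratics. The Huber loss preserves the hierarchy on the line and fails to in the plane.

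## I. Introduction

In personalized federated learning (FL), $N$ users with costs $f_i:\mathbb R^d\to\mathbb R$ cooperate while keeping separate models. Armacki, Bajovic, Jakovetic and Kar [1] couple the models through a sum-of-norms penalty. Up to a rescaling of $\lambda>0$, their formulation is

$$\min_{x_1,\dots,x_N\in\mathbb R^d}F_\lambda(x)=\sum_{i=1}^N f_i(x_i)+\lambda R(x),\qquad R(x)=\sum_{i<j}\|x_i-x_j\|.\tag{1}$$

Users with equal models form a cluster. Since the right $\lambda$ is unknown, [1, Appendix A] computes a solution path, along which the number of distinct models is expected to be typically non-increasing.

For $f_i(x)=\frac12\|x-a_i\|^2$, problem (1) is convex clustering and the expectation always holds. Clusters never split, as conjectured by Hocking et al. [2] and proved by Chiquet, Gutierrez and Rigaill [3]. The path is then a tree, and a solver may merge users irreversibly. However, [1] allows two new things: costs whose curvature differs between users, and a robust loss, such as Huber's, in place of the squared distance. We ask when the path is still a tree in these two settings.

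Our contributions are as follows. First, we give an explicit bound on the difference in curvature under which a cluster never splits (Theorem 1). For a cluster holding a fraction $\rho\le1/10$ of the users, the bound has order $\rho^{3/2}$. In every dimension $d\ge2$, it is optimal within a factor $1+5\rho$ (Theorem 2).

Second, we compute the threshold on the line exactly, and find that it has order $\rho$ (Theorem 3).

Third, we show that for unrestricted quadratic costs the path can visit any sequence of partitions with at least two blocks (Theorem 4).

Finally, for costs $f_i(x)=\phi(x-a_i)$, we characterize the losses $\phi$ that never split a cluster. We do so for $d=1$ and, under a smoothness assumption, for $d\ge2$ (Theorems 5 and 6). The Huber loss is settled separately (Theorem 7).

The closest earlier result is the theorem of [3], whose method is developed in [4] and extended to measures in [5]. Like the tree recovery result of [6], these works keep the squared loss. Theorem 1 follows [3] in updating a subgradient certificate as $\lambda$ grows. Its new ingredient is a sharp bound on the speed of a cluster. General losses are studied in [7], where the path is shown to be continuous and to end in full fusion. Yagishita and Gotoh [8] give conditions under which a latent cluster is fused for all large $\lambda$. With uniform weights, their conditions require that cluster to hold more than two thirds of the users. To our knowledge, neither a threshold nor a classification of losses was known.

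**Paper organization.** Section II gives definitions and a test for fusion. Section III treats heterogeneous costs, Section IV treats a common loss, and Section V concludes. The appendices evaluate a constant and prove Theorem 4.

**Notation.** Norms are Euclidean, including on $(\mathbb R^d)^N$, and matrices carry the operator norm. We write $[N]=\{1,\dots,N\}$.

## II. Problem formulation

All user costs are convex, differentiable and coercive. A *cluster* at $\lambda$ is a maximal set of users sharing a model in a solution of (1). It *splits* if, for some $\lambda'>\lambda$, a solution at $\lambda'$ is not constant on it.

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Let $\kappa^\star(N,n,d)$ be the supremum of those $\kappa$ for which no instance with $L/\mu\le\kappa$ has a splitting cluster of at least $n$ users. The case $n=2$ asks when the whole path is a tree.

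The answer involves the constant

$$\gamma_d=\sup\left\{\tfrac12\mathbb E\|X-X'\|:\ X,X'\text{ i.i.d. in }\mathbb R^d,\ \mathbb E\|X\|^2\le1\right\}.$$

Appendix A shows that $\gamma_2=\pi/\sqrt{24}$, and that for $d\ge3$, $\gamma_d$ is half the mean distance between two uniform points on the unit sphere. In particular, $\gamma_3=2/3$ and $\gamma_d\to1/\sqrt2$. It also shows that

$$\gamma_d(N-1)\sqrt N\le\max_{\|x\|=1}R(x)\le\gamma_dN^{3/2}.\tag{2}$$

A point $x$ solves (1) if and only if

$$\nabla f_i(x_i)+\lambda\sum_{j\ne i}s_{ij}=0,\qquad i\in[N],\tag{3}$$

where $s_{ij}=-s_{ji}$ is a subgradient of the norm at $x_i-x_j$. Subtracting two of these equations and using monotonicity of subgradients gives

$$\langle\nabla f_i(x_i)-\nabla f_j(x_j),x_i-x_j\rangle\le-2\lambda\|x_i-x_j\|.\tag{4}$$

In particular, users with identical costs share a model.

A *$C$-constrained minimizer* minimizes $F_\lambda$ among the points that are constant on $C\subseteq[N]$. If such a minimizer does not solve (1), then no solution is constant on $C$. The next lemma is the certificate of [3], [9], [1], in the form we need.

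**Lemma 1.** *Let $|C|=n$ and $g=\frac1n\sum_{i\in C}f_i$. Let $x$ be a $C$-constrained minimizer with value $w$ on $C$. Then $x$ solves (1) if there are vectors $\sigma_{ij}=-\sigma_{ji}$ with*

$$\|\sigma_{ij}\|\le\lambda,\qquad\nabla f_i(w)-\nabla g(w)+\sum_{j\in C}\sigma_{ij}=0\quad(i\in C).\tag{5}$$

*The converse holds if no user outside $C$ has model $w$. If exactly two costs $f,\tilde f$ occur in $C$, then (5) is equivalent to*

$$\|\nabla f(w)-\nabla\tilde f(w)\|\le\lambda n.\tag{6}$$

*Proof.* The constrained optimality conditions supply one subgradient for each $j\notin C$, common to all $i\in C$. Together with $s_{ij}=\sigma_{ij}/\lambda$ inside $C$, they give (3).

If no outside user has model $w$, the outside subgradients in (3) are the same for all $i\in C$. Subtracting the average of (3) over $C$ then gives (5).

With two costs, summing (5) over the users with cost $f$ gives (6). Conversely, (6) allows the choice $\sigma_{ij}=(\nabla f_j(w)-\nabla f_i(w))/n$. ∎

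We also use a standard fact, which we call *stability*. If finite convex functions converge pointwise to a function with a unique minimizer, then they eventually have minimizers, and these converge to it. The same holds on a fixed closed convex set.

## III. Theoretical guarantees for cluster persistence

Define the increasing function

$$\varepsilon_d(\rho)=\frac{2\rho}{1-\rho+\gamma_d/\sqrt\rho},\qquad0<\rho\le1.$$

**Theorem 1.** *Let every $f_i$ be $\mu$-strongly convex, and let $C$ be a cluster of $n$ users at $\lambda$. Suppose that $\nabla f_i-\nabla f_j$ is $\delta$-Lipschitz for all $i,j\in C$. If $\delta/\mu\le\varepsilon_d(n/N)$, then $C$ does not split.*

**Remark 1.** The case $\delta=0$ contains the Euclidean case of the theorem of [3]. Under Assumption 1, each map $\nabla f_i-\frac{L+\mu}2\mathrm{id}$ is $\frac{L-\mu}2$-Lipschitz, so we may take $\delta=L-\mu$. Hence $\kappa^\star(N,n,d)\ge1+\varepsilon_d(n/N)$.

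*Proof.* Let $x$ be the solution at $\lambda$, let $y$ be the $C$-constrained minimizer at $\lambda+\tau$, and put $v=y-x$. Both points are constant on $C$, so strong convexity gives

$$F_\lambda(y)\ge F_\lambda(x)+\tfrac\mu2\|v\|^2,\qquad F_{\lambda+\tau}(x)\ge F_{\lambda+\tau}(y)+\tfrac\mu2\|v\|^2.$$

Adding these, we get

$$\mu\|v\|^2\le\tau(R(x)-R(y))\le\tau R(v).\tag{7}$$

Set $q_i=\sum_{j:v_j\ne v_i}(v_i-v_j)/\|v_i-v_j\|$. Then $\langle q,v\rangle=R(v)$, and $\langle q,z\rangle\le R(z)$ for all $z$. Taking $z=q$ and using (2) gives $\|q\|\le\gamma_dN^{3/2}$. Completing the square in (7) yields

$$\Big\|v-\frac\tau{2\mu}q\Big\|\le\frac\tau{2\mu}\gamma_dN^{3/2}.$$

On $C$, the vectors $v$ and $q$ have constant values $v_C$ and $q_C$, and $\|q_C\|\le N-n$. Therefore

$$\|v_C\|\le\frac\tau{2\mu}\Big(N-n+\frac{\gamma_dN^{3/2}}{\sqrt n}\Big)=\frac{\tau n}{\mu\,\varepsilon_d(n/N)}.\tag{8}$$

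For $i\in C$, let $e_i=\nabla f_i(y_i)-\nabla f_i(x_i)$. Then $\|e_i-e_j\|\le\delta\|v_C\|\le\tau n$. By Lemma 1, $x$ has a certificate $\sigma_{ij}$. The vectors $\sigma_{ij}+(e_j-e_i)/n$ satisfy (5) for $y$ at $\lambda+\tau$. Thus $y$ is the unique solution there. ∎

The proof of (7) also applies to two unconstrained solutions. Hence the path is continuous under Assumption 1.

**Theorem 2.** *Let $d\ge2$, $n\ge2$ and $\rho=n/N\le1/10$. Then*

$$\varepsilon_d(\rho)\le\kappa^\star(N,n,d)-1\le(1+5\rho)\,\varepsilon_d(\rho).$$

*The upper bound is witnessed by costs $\frac{h_i}2\|x-a_i\|^2$ with $h_i=1$ for all users but one. Along their path, the number of distinct models increases at some point.*

**Remark 2.** As $\rho\to0$, we obtain $\kappa^\star-1\sim(2/\gamma_d)\rho^{3/2}$, uniformly in $d\ge2$. For the whole path to be a tree, the threshold is

$$\kappa^\star(N,2,d)=1+\big(4\sqrt2/\gamma_d+o(1)\big)N^{-3/2}.$$

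The constant is $16\sqrt3/\pi$ for $d=2$ and $6\sqrt2$ for $d=3$, and it tends to $8$ as $d\to\infty$.

**Remark 3.** The penalty pulls on a user with force at most $\lambda N$, so one might expect speeds of order $N/\mu$. The larger speed in (8) comes from a lever. Just before a non-collinear configuration collapses to a point, its shape is frozen. A small, distant cluster must then cover a long distance while the other users cover a short one.

To make this precise, consider an auxiliary problem for blocks with masses $m_k>0$ and costs $g_k$, in a constant field $b\in\mathbb R^d$:

$$\Phi_\lambda(w)=\sum_km_kg_k(w_k)+\lambda Q(w),\qquad Q(w)=\sum_{k<l}m_km_l\|w_k-w_l\|-\sum_km_k\langle b,w_k\rangle.\tag{9}$$

For integer masses and $b=0$, this is (1) constrained to be constant on each block, with $g_k$ the average cost of block $k$.

**Lemma 2.** *Let the points $\xi_k$ be distinct and not collinear. Let each $g_k$ be convex and $C^2$, with $H_k=\nabla^2g_k(0)\succ0$ and*

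$$\nabla g_k(0)=p_k:=b+\sum_{l\ne k}m_l\frac{\xi_l-\xi_k}{\|\xi_l-\xi_k\|}.\tag{10}$$

*For small $\tau>0$, $\Phi_{1-\tau}$ has a minimizer $w(\tau)$, and $w(\tau)=\tau z^\star+o(\tau)$. Here $z^\star$ is the unique minimizer of*

$$J(z)=\tfrac12\sum_km_k\langle z_k,H_kz_k\rangle-Q(z)$$

*over the cone $\mathcal K=\{z:\ z_k=c+t\xi_k,\ c\in\mathbb R^d,\ t\ge0\}$.*

*Proof.* Let $G(z)=Q(z)-\langle\nabla Q(\xi),z\rangle$. Then $G\ge0$, with equality exactly when each $z_k-z_l$ is a nonnegative multiple of $\xi_k-\xi_l$.

We identify this zero set by the classical argument for parallel drawings. On a nondegenerate triangle the three multiples agree. After subtracting an element of $\mathcal K$, we may thus assume that $z$ vanishes at its vertices. Any other $z_i$ is parallel to the three vectors from $\xi_i$ to these vertices, and so vanishes too. Hence $\{G=0\}=\mathcal K$. On $\mathcal K$ the function $Q$ is linear, so $z^\star$ exists and is unique.

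Since $\nabla_kQ(\xi)=-m_kp_k$, Taylor's formula gives, uniformly on compact sets,

$$\tau^{-2}\big(\Phi_{1-\tau}(\tau z)-\Phi_{1-\tau}(0)\big)=J(z)+G(z)/\tau+o(1).$$

Take any sphere centered at $z^\star$. On the compact part of it where $G=0$, we have $J>J(z^\star)$. For small $\tau$, the left side is therefore larger on the whole sphere than at $z^\star$. By convexity, its minimizers exist and lie inside the sphere. ∎

*Proof of Theorem 2.* The lower bound is Remark 1. For the upper bound, put

$$\epsilon=(1+5\rho)\varepsilon_d(\rho),\qquad M=N-n,\qquad h=n+\epsilon,\qquad I=\frac{hM}{h+M}.$$

Since $\gamma_d\ge\gamma_2>0.6$, we have $\epsilon\le2\rho$. Thus $h\le(1+\rho)n$ and $h+M\le(1+\rho)N$.

*Step 1: a fast cluster.* Choose distinct points $\xi_1,\dots,\xi_M$ with $\sum\xi_j=0$ and $\sum\|\xi_j\|^2=1$, whose sum of pairwise distances $R_M$ is sufficiently close to its maximum. Choose a further point $\xi_0$ of norm $I^{-1/2}$, off the line through $\xi_1$ and $\xi_2$.

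Apply Lemma 2 with $b=0$, $m_0=n$, $m_1=\dots=m_M=1$, and

$$g_0(x)=\tfrac h{2n}\|x\|^2+\langle p_0,x\rangle,\qquad g_j(x)=\tfrac12\|x\|^2+\langle p_j,x\rangle.$$

Minimizing $J$ over $c$ gives $c=-th\xi_0/(h+M)$ and $J=t^2-tQ(\xi)$. Hence $t=Q(\xi)/2>0$ and $\|z_0^\star\|=Q(\xi)\sqrt I/(2h)$. The triangle inequality gives $Q(\xi)\ge R_M+nM/\sqrt I$, so

$$2\|z_0^\star\|\ge\frac1{1+\rho}\Big(R_M\sqrt{\frac M{nN}}+M\Big).$$

Now apply (2) to $M$ points, and use $M(M-1)/N^2\ge(1-\rho)(1-\frac32\rho)>1-\frac52\rho$. This gives

$$\epsilon\|z_0^\star\|\ge\frac{(1+5\rho)(1-\frac52\rho)}{1+\rho}\,n>n.\tag{11}$$

*Step 2: the split.* Let $C$ consist of one user with cost $f$ and $n-1$ users with cost $\tilde f$, where

$$f(x)=\tfrac{1+\epsilon}2\|x\|^2+\langle p_0+\tfrac{n-1}n\beta,x\rangle,\qquad\tilde f(x)=\tfrac12\|x\|^2+\langle p_0-\tfrac1n\beta,x\rangle.$$

The other users have costs $g_1,\dots,g_M$. For every $\beta$, the average cost of $C$ is $g_0$. So $w(\tau)$ is the $C$-constrained minimizer at $\lambda=1-\tau$. Its components are distinct for all small $\tau>0$, because $t>0$. By Lemma 1, it solves (1) exactly when

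$$\|\epsilon w_0(\tau)+\beta\|\le n(1-\tau).\tag{12}$$

For $\beta=-nz_0^\star/\|z_0^\star\|$, the left side is $n-\epsilon\|z_0^\star\|\tau+o(\tau)$. By (11), inequality (12) is strict at some small $\tau_1>0$. Lengthen $\beta$ slightly. Then (12) still holds at $\tau_1$, but fails for all $\tau$ near $0$. Thus $C$ is a cluster that splits.

At the smallest $\tau$ satisfying (12), there are $M+1$ distinct models. By continuity of the path, there are more at slightly larger $\lambda$. ∎

The lever needs a second dimension, and on the line the threshold has a different order.

**Theorem 3.** *For $2\le n\le N-2$, we have $\kappa^\star(N,n,1)=1+\dfrac n{N-n-1}$.*

*Proof.* Suppose that a cluster of at least $n$ users splits. By continuity, there is a $\lambda$ at which its users share a model $w$, while at $\lambda+\tau$ they do not, for all small $\tau>0$. Let $C$ be the cluster containing them at $\lambda$, and let $y$ be the solution at $\lambda+\tau$. For small $\tau$, each outside user stays on its own side of all of $C$.

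Let $A$ and $B$ be the highest and lowest clusters of $y$ within $C$, with average costs $g_A$ and $g_B$. Let $c_A$ be the number of users below $A$ in $y$ minus the number above it, and define $c_B$ likewise. Then $|c_A|,|c_B|\le N-1$ and $c_A-c_B=2|C|-|A|-|B|\ge n$.

Averaging (3) over $A$ gives $g_A'(y_A)=-(\lambda+\tau)c_A$ and $g_A'(w)\ge-\lambda c_A$. The same holds for $B$ with the inequality reversed. So there are $h_A,h_B\in[\mu,L]$ with

$$-\tau c_B/h_B\le y_B-w<y_A-w\le-\tau c_A/h_A.$$

This forces $c_A$ and $c_B$ to be nonzero and of the same sign. By reflection, assume that they are positive. Then $L/\mu>c_A/c_B\ge(N-1)/(N-n-1)$.

Conversely, let $M=N-n$ and $\epsilon>n/(M-1)$, so that $\theta=\epsilon M/(n+\epsilon)>1$. Build $C$ as in Step 2 above, with $p_0=0$ and $\beta=1$. Give the other users the cost $\frac12(x+T)^2$. While they remain to the left of $C$, the constrained model of $C$ is $-\lambda nM/(n+\epsilon)$, and (6) reads $|1-\theta\lambda n|\le\lambda n$. This holds at $\lambda=1/(\theta n)$ and fails for $\lambda>1/((\theta-1)n)$. For large $T$, the cluster therefore splits. ∎

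Without a bound on $L/\mu$ or on $d$, no constraint on the partitions remains before consensus is reached.

**Theorem 4.** *Let $\pi_1,\dots,\pi_T$ be any partitions of $[N]$, each with at least two blocks. There are a dimension $d$, strongly convex quadratic costs, and values $\lambda_1<\dots<\lambda_T$, such that the clusters at $\lambda_t$ are the blocks of $\pi_t$.*

The proof is in Appendix B.

## IV. Theoretical guarantees for a common loss

Let $\phi:\mathbb R^d\to\mathbb R$ be convex and differentiable, with unique minimizer $0$. Call $\phi$ *hierarchical* if no cluster splits for the costs $f_i(x)=\phi(x-a_i)$, whatever $N$ and the data $a_i$ are. Data points may repeat.

**Theorem 5.** *For $d=1$, $\phi$ is hierarchical if and only if $\log|\phi'|$ is concave on $(-\infty,0)$ and on $(0,\infty)$.*

**Remark 4.** When $\phi''>0$, the condition says that the Newton step $\phi'/\phi''$ is nondecreasing. The Huber, pseudo-Huber and log-cosh losses satisfy the condition of the theorem, as does $|x|^p$ for $p>1$. The loss $x^2+x^4$ does not.

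*Proof.* Let $\psi(t)=-\phi'(-t)$. It is continuous and nondecreasing, and vanishes only at $0$. Write $\psi_i(t)=\psi(a_i-t)=-f_i'(t)$ and $\Psi_S=\sum_{i\in S}\psi_i$.

*Sufficiency.* By log-concavity, $\psi$ can be constant on an interval only at the value $\sup\psi$ or $\inf\psi$. Moreover,

$$\psi(s')\psi(s+h)\ge\psi(s)\psi(s'+h)\qquad(s\le s',\ h>0).\tag{13}$$

If $0\notin[s,s'+h]$, this is log-concavity. Otherwise it holds because both factors on the left lie between $\psi(s)\le0$ and $\psi(s'+h)\ge0$.

Sort the data increasingly. By (4), every solution is sorted too. Suppose that $\{l,\dots,r\}$ is a cluster at $\lambda$ with model $w$, and that a solution $y$ at $\lambda'>\lambda$ has $y_k<y_{k+1}$, with $l\le k<r$. Let

$$B=\{l,\dots,k\},\qquad A=\{k+1,\dots,r\},\qquad c_S=\sum_{i\in S}(2i-N-1).$$

Note that $c_A/|A|>c_B/|B|$. Summing (3) over $A$ and over $B$ gives, for all $t\in(y_k,y_{k+1})$,

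$$\Psi_B(w)\ge\lambda c_B,\quad\Psi_A(w)\le\lambda c_A,\quad\Psi_B(t)\le\lambda'c_B,\quad\Psi_A(t)\ge\lambda'c_A.\tag{14}$$

By reflection, we may let $t$ range over an open subinterval lying below $w$. Then $\Psi_B(w)\le\Psi_B(t)$, so $c_B\ge0$ and $c_A>0$.

Suppose that $c_B=0$. Then $\Psi_B=0$ on $[t,w]$. Each of its terms is constant there, and at least one equals $\sup\psi$. Hence $\psi_j(w)=\sup\psi$ for all $j\in A$. This gives $\Psi_A(w)\ge\Psi_A(t)$, contradicting (14).

Suppose that $c_B>0$. By (13), $\psi_j(w)\psi_i(t)\ge\psi_i(w)\psi_j(t)$ for $i\in B$ and $j\in A$. Summing, we get

$$\lambda\lambda'c_Ac_B\ge\Psi_A(w)\Psi_B(t)\ge\Psi_B(w)\Psi_A(t)\ge\lambda\lambda'c_Ac_B.$$

So equality holds in (14) and in each term. Summing the termwise equalities over $j$ gives $\lambda\psi_i(t)=\lambda'\psi_i(w)$ for $i\in B$. Since $\psi_i(t)\ge\psi_i(w)$, it follows that $\psi_i(t)\ge0$. Also, $\Psi_A$ and $\Psi_B$ are constant on an interval, so all their terms equal $\sup\psi$ there. Then $c_A/|A|=c_B/|B|$, a contradiction.

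*Necessity.* By reflection, assume that $\log\psi$ is not concave on $(0,\infty)$. Then there are $s,h>0$ and integers $M>m\ge1$ with

$$\frac{\psi(s+h)}{\psi(s)}<\frac{M+m}{M-m}<\frac{\psi(s+2h)}{\psi(s+h)}.$$

A second difference with step $h$ is a sum of second differences with step $h/2$ on the same interval. We may therefore choose $s,h$ so that also $\psi(s+2h)-\psi(s+h)<-\inf\psi$.

Let $C$ consist of $m$ points at $0$ and $m$ points at $h$, and put $M$ more points at $-T$. For $u\in\{s,s+h\}$, set $\lambda_u=(\psi(u)+\psi(u+h))/(2M)$, so that $\lambda_s<\lambda_{s+h}$. The inequality

$$\psi(u+h)-\psi(u)\le2m\lambda_u$$

holds for $u=s$ and fails for $u=s+h$. In particular, $2m\lambda_u<-\inf\psi$ for both values. So the distant points can balance the pull of $C$ at a bounded distance from $-T$. For large $T$, a $C$-constrained minimizer at $\lambda_u$ thus has value $-u$ on $C$, and the displayed inequality is (6). Hence $C$ splits. ∎

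**Theorem 6.** *Let $d\ge2$, and let $\phi$ be $C^3$ with $\nabla^2\phi\succ0$ everywhere. Then $\phi$ is hierarchical if and only if it is quadratic.*

**Remark 5.** This excludes the pseudo-Huber and log-cosh losses, whether applied radially or coordinatewise. The proof uses the lever to drag a light pair of users, as fast as we wish, toward larger curvature.

*Proof.* Quadratics are hierarchical by Theorem 1 with $\delta=0$. Conversely, let $\phi$ be hierarchical. The map $\nabla\phi$ is a diffeomorphism onto an open connected set $P$, which contains a ball of some radius $r_0$ about $0$.

*Step 1: real masses and a field.* Consider (9) with three blocks of total mass $m<r_0$ and costs

$$g_0=\tfrac12\phi(\cdot-a)+\tfrac12\phi(\cdot-a'),\qquad g_k=\phi(\cdot-a_k)\quad(k=1,2).$$

Put $S(x)=\|\nabla\phi(x-a)-\nabla\phi(x-a')\|$. We claim that there cannot be minimizers $w,w'$ at $\lambda<\lambda'\le1$, each with distinct components, such that

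$$S(w_0)<\lambda m_0,\qquad S(w_0')>\lambda'm_0.\tag{15}$$

Suppose there were. If $b\ne0$, replace the field by a block of mass $\|b\|$ with data point $Tb$, and write its model as $Tb+y$. As $T\to\infty$, the new objective converges, up to a constant, to

$$\Phi_\lambda(w)+\|b\|\phi(y)+\lambda m\langle b,y\rangle.$$

This has a unique minimizer, because $\lambda m<r_0$. The same holds at $\lambda'$. By stability, (15) and distinctness persist for large $T$, and also after a small perturbation that makes the masses rational.

Multiply the masses by a common factor to make them even integers, and divide $\lambda,\lambda'$ by that factor. We obtain an instance of (1). Let $C$ be the users of block $0$. By symmetry and uniqueness, its $C$-constrained minimizers are constant on the other blocks. By (6) and (15), $C$ splits, which proves the claim.

*Step 2: reduction to a local statement.* Let $H(p)=\nabla^2\phi((\nabla\phi)^{-1}(p))$, and define

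$$Z=\{p\in P:DH(p)=0\},\qquad O=\Big\{p\in P:\max_{\|e\|=1}\|\partial_eH(p)\|\,\|H(p)^{-1}p\|<1\Big\}.$$

The set $Z$ is closed in $P$. The set $O$ is open and contains $Z$ and $0$. It suffices to show that $O\subseteq Z$, since then $Z=P$ by connectedness.

Suppose that $p=\nabla\phi(r)$ lies in $O\setminus Z$. If $A\succ0$ and $D\ne0$, then $AD+DA\ne0$. So $(\nabla^2\phi)^2$ has a nonzero derivative at $r$, and there is a unit vector $v$ with

$$\ell:=\nabla_x\log\|\nabla^2\phi(x)v\|\big|_{x=r}\ne0.$$

Let $u=-\ell/\|\ell\|$, and let $e$ be a unit vector orthogonal to $u$.

*Step 3: the lever.* For parameters $\alpha,s,\eta>0$, take

$$\xi_0=su,\quad\xi_1=e,\quad\xi_2=-e,\qquad a=-r+\eta v,\quad a'=-r-\eta v,$$

with masses $m_0=S(0)$ and $m_1=m_2=\alpha$. Choose $b$, and then $a_1,a_2$, so that (10) holds. This is possible for small $\alpha,\eta$, because $p_1,p_2$ are then close to $p$.

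Let $\eta\to0$ and then $s\to\infty$. Then $m_0\to0$ and $b\to p+2\alpha u$. On $\mathcal K$, the function $J$ tends to the strictly convex quadratic

$$\tfrac\alpha2\langle c+te,H_1(c+te)\rangle+\tfrac\alpha2\langle c-te,H_2(c-te)\rangle-2\alpha^2t+2\alpha\langle b,c\rangle,$$

where $H_1=H(b-\alpha e)$ and $H_2=H(b+\alpha e)$. On $\{t=0\}$, it is minimized at $c_0=-2(H_1+H_2)^{-1}b$. As $\alpha\to0$, its $t$-derivative there is

$$\alpha\langle e,(H_1-H_2)c_0\rangle-2\alpha^2=2\alpha^2\big(\langle e,\partial_eH(p)H(p)^{-1}p\rangle-1+o(1)\big).$$

Since $p\in O$, we can fix a small $\alpha<r_0/2$ that makes this negative. The limiting minimizer then has $t>0$.

By stability, $z_0^\star=c+tsu$ satisfies $\langle\ell,z_0^\star\rangle\to-\infty$ in this iterated limit. Also, $\nabla\log S(0)\to\ell$ as $\eta\to0$, since $\phi$ is $C^3$. We can thus fix $s$ large, and then $\eta$ small, so that $m<r_0$, $t>0$ and

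$$\langle\nabla S(0),z_0^\star\rangle<-S(0).$$

By Lemma 2, for some small $\tau_1>0$ the components of $w(\tau_1)$ are distinct and $S(w_0(\tau_1))<(1-\tau_1)m_0$.

Finally, decrease $m_0$ slightly, adjusting $a_1,a_2$ to keep (10). By stability, both properties at $\tau_1$ persist, and so does $t>0$. By Lemma 2, for all sufficiently small $\tau>0$ the components of $w(\tau)$ are distinct and $S(w_0(\tau))>m_0$. This is (15), a contradiction. ∎

The Huber loss equals $\frac12\|x\|^2$ for $\|x\|\le1$ and $\|x\|-\frac12$ otherwise. Theorem 6 does not apply to it.

**Theorem 7.** *The Huber loss is hierarchical if and only if $d=1$.*

*Proof.* The case $d=1$ follows from Theorem 5. For $d\ge2$, take the following points in a coordinate plane:

$$o_1=(1,-7),\quad o_2=(-49,-7),\quad a=(3,4),\quad a'=(300,400).$$

Let $M$ be a large integer and $\lambda=1/(\sqrt2M)$. Give users $1,2$ the data $Ma,Ma'$ and the model $0$. Give $M$ further users the model $Mo_1$, and another $M$ the model $Mo_2$. Take $s_{ij}=0$ within each of the three groups. Users $1,2$ satisfy (3), because

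$$\frac1{\sqrt2}\cdot\frac{(-1,7)+(7,1)}{\sqrt{50}}=\Big(\frac35,\frac45\Big).$$

For the other users, the penalty term in (3) has norm at most $\lambda(M+2)<1$. So (3) holds if we give each large group a suitable data point within distance $1$ of its model. Thus $\{1,2\}$ is a cluster at $\lambda$.

Let $y$ be any solution at $\lambda'=0.9/M$. Each large group shares a model, by (4). Averaging (3) over the group shows that its gradient has norm at most $\lambda'(M+2)<1$. Its model is therefore within distance $2$ of $Mo_k$.

Fix these models, rescale by $M$, and let $M\to\infty$. By stability, $y_1/M$ and $y_2/M$ tend to the minimizers of $W_a$ and $W_{a'}$, where

$$W_c(x)=\|x-c\|+0.9\|x-o_1\|+0.9\|x-o_2\|.$$

These minimizers are unique, since $c,o_1,o_2$ are not collinear. The point $o_1$ minimizes $W_c$ exactly when the first coordinate of $(c-o_1)/\|c-o_1\|$ is at least $5/9$. That coordinate is below $0.18$ for $c=a$ and above $0.59$ for $c=a'$. Hence $y_1\ne y_2$ for large $M$. ∎

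## V. Conclusion

In dimension at least two, the tree structure of convex clustering tolerates a relative difference in curvature of order $N^{-3/2}$, and no more. A cluster holding a small fraction $\rho$ of the users tolerates order $\rho^{3/2}$, and we found the leading constants. A common non-quadratic loss can preserve the tree on the line. In higher dimensions, no smooth one with positive definite Hessian does, and neither does the Huber loss.

These are worst-case results, and they do not say how often clusters split for random data. The classification of nonsmooth or degenerate losses for $d\ge2$ also remains open.

## References

[1] A. Armacki, D. Bajovic, D. Jakovetic, and S. Kar, "Personalized federated learning via convex clustering," arXiv:2202.00718, 2022.

[2] T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert, "Clusterpath: An algorithm for clustering using convex fusion penalties," in *ICML*, 2011.

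[3] J. Chiquet, P. Gutierrez, and G. Rigaill, "Fast tree inference with weighted fusion penalties," *J. Comput. Graph. Statist.*, 2017.

[4] T. Jiang, S. Vavasis, and C. W. Zhai, "Recovery of a mixture of Gaussians by sum-of-norms clustering," arXiv:1902.07137.

[5] A. Dunlap and J.-C. Mourrat, "Sum-of-norms clustering does not separate nearby balls," *J. Mach. Learn. Res.*, vol. 25, 2024.

[6] E. C. Chi and S. Steinerberger, "Recovering trees with convex clustering," arXiv:1806.11096.

[7] M. Wang and G. I. Allen, "Integrative generalized convex clustering optimization and feature selection for mixed multi-view data," arXiv:1912.05449.

[8] S. Yagishita and J. Gotoh, "Pursuit of the cluster structure of network lasso: Recovery condition and non-convex extension," arXiv:2012.07491.

[9] A. Panahi, D. Dubhashi, F. D. Johansson, and C. Bhattacharyya, "Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery," in *ICML*, 2017.

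[10] R. L. Frank and R. W. Matzke, "Minimizers for an aggregation model with attractive–repulsive interaction," *Arch. Ration. Mech. Anal.*, vol. 249, art. 15, 2025.

[11] G. J. Székely and M. L. Rizzo, "Energy statistics: A class of statistics based on distances," *J. Statist. Plann. Inference*, vol. 143, 2013.

[12] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *ICML*, 2012.

## Appendix A. The constant $\gamma_d$

For the upper bound in (2), let $X$ be uniform on the points $\sqrt N\,x_i$. For the lower bound, sample the $x_i$ independently from an admissible law. Then $\mathbb ER(x)=\binom N2\mathbb E\|X-X'\|$, while $\mathbb E\|x\|\le\sqrt N$.

The extremal laws are known from work on power-law interaction energies; see [10] and its references. We include short proofs.

*The case $d=2$.* For i.i.d. real variables, $\mathbb E|Y-Y'|=2\mathbb E[Y\operatorname{sgn}(Y-Y')]$. The conditional mean of the sign given $Y$ has second moment at most $1/3$. Hence $\mathbb E|Y-Y'|\le2\sqrt{\mathbb EY^2/3}$, with equality for a centered uniform law.

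In the plane, $\|z\|=\frac\pi2\mathbb E_\theta|\langle z,\theta\rangle|$, where $\theta$ is uniform on the unit circle. The scalar bound and Jensen's inequality give $\mathbb E\|X-X'\|\le\pi/\sqrt6$. Equality holds for the suitably scaled planar projection of the uniform law on the sphere in $\mathbb R^3$, whose one-dimensional marginals are all uniform.

*The case $d\ge3$.* Let $U,U'$ be independent and uniform on the unit sphere, and write $\mathbb E\|x-U\|=V(\|x\|)$. The Laplacian of this function is $(d-1)\mathbb E\|x-U\|^{-1}$. It is positive, radial and superharmonic, hence nonincreasing in $\|x\|$. Its average over the ball of radius $r$ is $d\,V'(r)/r$. So $V$ is an increasing concave function of $r^2$. The energy distance inequality [11] and Jensen's inequality now give

$$\mathbb E\|X-X'\|\le2\mathbb E\|X-U\|-\mathbb E\|U-U'\|\le V(1)=\mathbb E\|U-U'\|.$$

## Appendix B. Arbitrary sequences of partitions

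*Proof of Theorem 4.* We place the partitions at widely separated scales, a device also used for long Lasso paths [12].

*Step 1: one partition.* For each $t$, let $V_t$ be a Euclidean space with an orthonormal basis consisting of vectors $e_B$, $B\in\pi_t$, and $e_i$, $i\in[N]$. Put $z_i^t=e_B$ for $i\in B$, and rescale so that $R(z^t)=1$. Define $q^t\in\partial R(z^t)$ by $q_i^t=\sum_js_{ij}$, taking $s_{ij}=(e_i-e_j)/2$ within blocks.

Suppose that $\sum_i\beta_iq_i^t=0$. Pairing with $\sum_i\beta_ie_i$ shows that $\beta$ is constant on blocks. Pairing with $\sum_B\beta_Be_B$ then shows that it is constant. Thus $\sum_iq_i^t=0$ is the only linear relation among the $q_i^t$. Since $z^s$ is not constant, it follows that $\sum_iz_i^s\otimes q_i^t\ne0$.

*Step 2: gluing the spaces.* Let $\lambda_t=\Lambda^t$, with $\Lambda$ large. We extend the inner products of the $V_t$ to a symmetric bilinear form on $V=\bigoplus_tV_t$, in such a way that the matrix

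$$G_{st}=5t-\Lambda^{t-s}\sum_i\langle z_i^s,q_i^t\rangle$$

is symmetric. For $s<t$, the requirement $G_{st}=G_{ts}$ is one linear equation for the $(s,t)$ block of the form. By Step 1, it has a solution of size $O(1/\Lambda)$. For large $\Lambda$ the form is therefore positive definite, and we identify $V$ with $\mathbb R^d$.

The entries with $s\ge t$ show that $G\to5[\min(s,t)]-\mathrm{Id}$. The inverse of $[\min(s,t)]$ is tridiagonal with norm at most $4$. Hence $G\succ0$ for large $\Lambda$.

*Step 3: the costs.* For fixed $i$, the vectors $q_i^t$ are linearly independent. Choose $a_i$ with $\langle a_i,\lambda_tq_i^t\rangle=5t/N$ for all $t$. Then choose $c_s\in V$ so that the points $x_i^s=c_s+z_i^s/\lambda_s$ satisfy

$$\langle a_i-x_i^s,\lambda_tq_i^t\rangle=G_{st}/N\qquad\text{for all }i,t.$$

By Step 1, the only compatibility conditions for this linear system are its sums over $i$. These hold by the definition of $G$.

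Let $X_i$ have columns $a_i-x_i^t$, and let $Y_i$ have columns $\lambda_tq_i^t$. Then $X_i^\top Y_i=G/N\succ0$. Let $\Pi_i$ be the orthogonal projector onto the orthogonal complement of the range of $X_i$. The usual multi-secant matrix

$$H_i=Y_i(X_i^\top Y_i)^{-1}Y_i^\top+\Pi_i$$

is symmetric and positive definite, and $H_iX_i=Y_i$.

The costs $f_i(x)=\frac12\langle x-a_i,H_i(x-a_i)\rangle$ thus satisfy $\nabla f_i(x_i^t)+\lambda_tq_i^t=0$. Since $q^t\in\partial R(x^t)$, the point $x^t$ is the unique solution at $\lambda_t$. Its clusters are the blocks of $\pi_t$. ∎
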